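# Kernel Dimension Reduction with a Single Canonical Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonical kernel dimension reduction (ccaKDR) identifies the central subspace from the gradients of all canonical functions, usually infinitely many. We prove that the first canonical function alone suffices, with probability one, after an arbitrarily small random rank-one change of the response kernel. The only possible obstruction is a direction along which the conditional law of the response is affine and nonconstant. No such direction exists for predictors with a positive continuous density on the whole space, for additive noise, or for conditionally normal responses. In the remaining cases, the first $l$ canonical functions recover as many directions as the best possible $l$ transformations of the response. No smoothness is assumed, and conditional expectations need not lie in a reproducing kernel Hilbert space. We also bound the strength of the weakest recovered direction and give a consistent estimator.

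*Keywords:* Canonical functions, Central subspace, Kernel dimension reduction, Rank-one perturbation, Small-ball probability, Sufficient dimension reduction

## 1. Introduction

A response $Y$ often depends on a high-dimensional predictor $X\in\mathbb R^p$ through only a few linear combinations. Sufficient dimension reduction (SDR) seeks a matrix $\boldsymbol B$ such that $Y\perp\!\!\!\perp X\mid\boldsymbol B^\top X$. The smallest possible column space of $\boldsymbol B$ is the central subspace.

Inverse regression (Li, 1991) estimates this space under restrictions on the conditional moments of $X$. Forward regression (Xia et al., 2002) avoids those restrictions, but a given regression function reveals only its central mean subspace (Cook and Li, 2002). The standard remedy is to pool the regressions of many transformations of $Y$, such as complex exponentials (Zhu and Zeng, 2006) or slices (Wang and Xia, 2008). Yin and Li (2011) unified these constructions. Kernel methods (Fukumizu et al., 2009; Fukumizu and Leng, 2014) pool over a whole reproducing kernel Hilbert space (RKHS).

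Tao and Feng (2017) proposed ccaKDR, in which kernel canonical correlation analysis selects the transformations. Their Theorem 1 concludes that $\boldsymbol B^\top X$ is sufficient when the gradient of *every* canonical function with nonzero correlation lies in $\mathrm{Span}(\boldsymbol B)$. Their algorithm keeps only a few leading functions, and they name the resulting loss of information as the first problem left open.

In this work we reduce the infinite family to one function. The key observation is that if no single conditional expectation varies in all relevant directions, then all of them must be affine in some common relevant direction. This is impossible in most regression models. A small random perturbation of the response kernel then makes the leading canonical function as informative as the best conditional expectation. Without a perturbation, no fixed number of leading functions suffices.

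Section 2 states the results and compares them with earlier work. Section 3 gives examples that delimit them, and Section 4 concludes. Assumptions and proofs are in the appendices.

## 2. Dimension reduction from one canonical function

### 2.1. Background

Throughout, $X$ and $Y$ are not independent and assumptions (A) and (B) of Appendix A hold. In particular, $X$ has a density $\nu$ on an open convex set $\Omega$. The response takes values in any measurable space.

*The conditional expectation operator* is $T:L_Y\to L_X$, $Tg=\mathbb E[g(Y)\mid X=\cdot\,]$, where $L_X$ and $L_Y$ are the spaces of square-integrable functions with mean zero. We write $V$ for the closure of the range of $T$. The response kernel $\kappa_{\mathcal Y}$, with RKHS $\mathcal H_{\mathcal Y}$, defines a trace-class operator $K$ on $L_Y$ by
$$\langle g,Kg\rangle=\iint\kappa_{\mathcal Y}(y,y')g(y)g(y')\,dP_Y(y)\,dP_Y(y').$$

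*Gradient spaces* are defined through distributional derivatives. For $f\in L^2(P_X)$, $\psi\in C_c^\infty(\Omega)$ and a family $\mathcal F\subset L^2(P_X)$, put
$$b_\psi(f)=-\int_\Omega f\,\nabla\psi\,dx,\qquad \mathcal G(\mathcal F)=\mathrm{Span}\{b_\psi(f):f\in\mathcal F,\ \psi\in C_c^\infty(\Omega)\}.$$
Thus $v\perp\mathcal G(f)$ if and only if $\partial_vf=0$. For continuously differentiable $f$, the inclusion $\mathcal G(f)\subset\mathrm{Span}(\boldsymbol B)$ means that $\nabla f(X)\in\mathrm{Span}(\boldsymbol B)$ almost surely. Set
$$\mathcal S=\mathcal G(V),\qquad d=\dim\mathcal S,\qquad r_l=\max_{g_1,\dots,g_l\in L_Y}\dim\mathcal G(Tg_1,\dots,Tg_l).$$
By Lemma 1 in Appendix B, $\mathcal S$ is the central subspace and $\mathcal G(Tg)$ is the central mean subspace of $g(Y)$. Hence $r_l$ is the largest number of directions that $l$ transformations can reveal, even if they are chosen with knowledge of the joint law.

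*A flat subspace* is a subspace $\mathcal N\subset\mathcal S$ such that $\partial_v\partial_wf=0$ for all $v,w\in\mathcal N$ and all $f\in V$. Equivalently, every conditional probability $x\mapsto\mathbb P(Y\in D\mid X=x)$ is affine along $\mathcal N$. Let $a$ be the largest dimension of a flat subspace. Flatness concerns the whole conditional law: a linear regression with independent noise has $a=0$.

### 2.2. Perturbed ccaKDR

Fix a regularization parameter $\epsilon>0$ and a perturbation size $\tau>0$. Let $(e_j)$ be an orthonormal basis of $\mathcal H_{\mathcal Y}$. Take independent variables $\eta_{hj}\sim N(0,1)$ and $s_h\sim\mathcal U[1/\tau,2/\tau]$, and define
$$\xi_h=\sum_j\eta_{hj}e_j,\qquad \kappa_h(y,y')=\kappa_{\mathcal Y}(y,y')+s_h^{-1}\xi_h(y)\xi_h(y').$$
Each $\xi_h$ is a Gaussian process with covariance $\kappa_{\mathcal Y}$, and the series converges in $L^2(P_Y)$ almost surely. Let $\mathcal H_h$ be the RKHS of $\kappa_h$. The $h$-th canonical function $f_h$ is the maximizing $f$ in
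$$\max_{\substack{f\in L_X,\ \|f\|=1\\ f\perp f_1,\dots,f_{h-1}}}\ \ \max_{g\in\mathcal H_h\setminus\{0\}}\ \frac{\mathrm{Cov}[f(X),g(Y)]}{\sqrt{\mathrm{Var}[g(Y)]+\epsilon\|g\|_{\mathcal H_h}^2}}. \tag{1}$$
We put $f_h=0$ if the maximum is zero. Problem (1) is population kernel canonical correlation analysis with the regularization retained on the response side only.

**Theorem 1.** *For any $\epsilon,\tau>0$, with probability one the functions $f_h$ exist, are unique up to sign, and have the following properties.*

*(a) If $a=0$, then $\mathcal G(f_1)=\mathcal S$. That is, simultaneously for all matrices $\boldsymbol B$,*
$$Y\perp\!\!\!\perp X\mid\boldsymbol B^\top X\quad\Longleftrightarrow\quad\mathcal G(f_1)\subset\mathrm{Span}(\boldsymbol B).$$

*(b) Whatever the value of $a$, for every $l\ge1$ we have $\mathcal G(f_1,\dots,f_l)\subset\mathcal S$ and*
$$\dim\mathcal G(f_1,\dots,f_l)=r_l\ \ge\ \min\{d,\ \max(1,d-a)+l-1\}.$$

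By part (b), the number of canonical functions needed is the smallest possible for each individual joint law, and is at most $a+1$. The hypothesis of part (a) is usually automatic.

**Proposition 1.** *We have $a=0$ in each of the following cases.*

1. *$\Omega=\mathbb R^p$, with no condition on the law of $Y$ given $X$.*
2. *$Y\in\mathbb R^k$, and its conditional laws belong to a family in which no member is the average of two different members.*
3. *$Y=\mu(X)+Z\in\mathbb R^k$, with $\mu$ measurable and $Z$ independent of $X$.*

Case 2 includes every family with identifiable finite mixtures, such as the nondegenerate normal laws with arbitrary mean and covariance (Yakowitz and Spragins, 1968). Cases 2 and 3 cover all four synthetic models of Tao and Feng (2017).

It follows that two slices of a continuous response can retain the entire central subspace, however large $d$ is.

**Corollary 1.** *If $a=0$ and $P_Y$ has no atoms, there is a measurable set $D$ such that the binary response $\mathbf 1\{Y\in D\}$ has the same central subspace as $Y$.*

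### 2.3. Strength of the recovered directions

Theorem 1 leaves open how weakly a direction may appear in $f_1$. To measure this, put
$$\sigma(f)=\inf_{v\in\mathcal S,\ |v|=1}\|\partial_vf\|_{L^2(P_X)},$$
where the norm is infinite if $\partial_vf\notin L^2(P_X)$. If $f\in V$ has a square-integrable gradient, then $\sigma(f)^2$ is the $d$-th eigenvalue of $\mathbb E[\nabla f(X)\nabla f(X)^\top]$, and all later eigenvalues vanish. It is therefore the eigengap on which ccaKDR relies.

For a distribution $\Lambda$ on $\Omega$, define the weak norm
$$\|\Lambda\|_*=\sup\Big\{\Lambda(\psi):\psi\in C_c^\infty(\Omega),\ \int_\Omega\frac{|\nabla_{\mathcal S}\psi|^2+\|\nabla^2_{\mathcal S}\psi\|_F^2}{\nu}\,dx\le1\Big\},$$
where derivatives are taken along $\mathcal S$. Let $f_h^0$ and $\rho_h>0$ be the canonical functions and correlations of (1) for the unperturbed kernel $\kappa_{\mathcal Y}$. Set
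$$\gamma^2=\min_{v\in\mathcal S,\ |v|=1}\sum_h\rho_h^2\,\|\partial_v^2f_h^0\|_*^2,\qquad c=\frac{\epsilon}{\|K\|+\epsilon},\qquad N_\epsilon=\mathrm{Tr}\,K(K+\epsilon)^{-1}.$$

**Theorem 2.** *The number $\gamma$ is finite, and it is positive if and only if $a=0$. In that case, if $\tau\le1/\max(4,N_\epsilon)$, then for all $t>0$*
$$\mathbb P\{\sigma(f_1)\le t\}\le\frac{C\,d\,t}{c\,\tau\rho_1\gamma}\Big(1+\log_+\frac\gamma t\Big),$$
*where $C$ is an absolute constant.*

Thus, with probability $1-\delta$, every direction of $\mathcal S$ appears in $f_1$ with strength at least of order $\delta c\tau\rho_1\gamma/d$, up to a logarithm. No gap between canonical correlations is required.

### 2.4. Estimation

Let $\kappa_{\mathcal X}$ be a kernel for $X$ with RKHS $\mathcal H_{\mathcal X}$. Given an i.i.d. sample of size $n$, independent of the perturbation, let $(\hat f,\hat g)\in\mathcal H_{\mathcal X}\times\mathcal H_1$ maximize $\widehat{\mathrm{Cov}}[f,g]$ subject to
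$$\widehat{\mathrm{Var}}[f]+\epsilon_n\|f\|^2_{\mathcal H_{\mathcal X}}=1,\qquad\widehat{\mathrm{Var}}[g]+\epsilon\|g\|_{\mathcal H_1}^2=1. \tag{2}$$

Since no smoothness is assumed, we use weighted averages of the gradient, as do Dalalyan et al. (2008) and Yuan et al. (2023). Fix a smooth, compactly supported probability density. Let $\psi_1,\psi_2,\dots$ enumerate those of its rational translates and dilates that are supported in $\Omega$, and put
$$\boldsymbol M(f)=\sum_k2^{-k}\,\frac{b_{\psi_k}(f)b_{\psi_k}(f)^\top}{1+|b_{\psi_k}(f)|^2}.$$

**Algorithm 1: Single-function ccaKDR**

*Input:* data, kernels $(\kappa_{\mathcal X},\kappa_{\mathcal Y})$, parameters $(\epsilon_n,\epsilon,\tau)$, dimension $d$.

1. Compute the Gram matrices $\boldsymbol K_x$ and $\boldsymbol K_y$.
2. Draw $\boldsymbol z\sim N(0,\boldsymbol K_y)$ and $s\sim\mathcal U[1/\tau,2/\tau]$. Replace $\boldsymbol K_y$ by $\boldsymbol K_y+s^{-1}\boldsymbol z\boldsymbol z^\top$.
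3. Solve (2) for the leading function $\hat f$.

*Output:* the matrix $\widehat{\boldsymbol B}$ of the $d$ leading orthonormal eigenvectors of $\boldsymbol M(\hat f)$.

**Theorem 3.** *Suppose that $a=0$, assumption (C) holds, $\epsilon_n\to0$ and $n\epsilon_n^3\to\infty$. Then $\widehat{\boldsymbol B}\widehat{\boldsymbol B}^\top$ converges in probability to the orthogonal projection onto $\mathcal S$.*

### 2.5. Comparison with related results

#### 2.5.1. Kernel methods

Besides using all canonical functions, Tao and Feng (2017) assume that these are differentiable, that the covariance operator of $X$ is injective, and that $\mathbb E[g(Y)\mid X=\cdot\,]\in\mathcal H_{\mathcal X}$ up to a constant for every $g\in\mathcal H_{\mathcal Y}$. Theorem 1 needs none of these conditions.

The last condition also appears in Fukumizu and Leng (2014), who note that it can fail. For a Gaussian $\kappa_{\mathcal X}$, under (B), it excludes every proper reduction. Indeed, members of the Gaussian RKHS are analytic and vanish at infinity, so $\partial_vf=0$ on $\Omega$ with $v\ne0$ forces $f=0$.

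We do add the design assumption (B). Example 3 shows that the earlier theorem also needs an assumption of this kind.

#### 2.5.2. Ensembles of transformations

The closest result on the number of transformations is Theorem 2.2 of Yin and Li (2011). It shows that random draws from a characterizing family exhaust $\mathcal S$ after a finite random number of steps. Fertl and Bura (2021) also use a finite subfamily that is not identified, and Soale (2026) guarantees only containment in $\mathcal S$ for a fixed number of transformations. Theorem 1 attains the minimal number and shows that it is one when $a=0$.

Portier and Delyon (2011) obtain exhaustive transformations for inverse regression, under conditions on conditional moments of $X$. Zhu et al. (2026) recover the index space from the gradients of a kernel ridge fit in high dimension. Their result concerns the regression mean, whereas ours concerns the full conditional law.

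#### 2.5.3. Origin of the tools

Lemma 2 is an analogue of Bertini's theorem for linear systems of quadrics, and is related to the theory of locally linearly dependent operators (Brešar and Šemrl, 1999). Lemma 3 combines the secular equation (Golub, 1973) with spectral averaging (Simon and Wolff, 1986).

Lemma 4 is a small-ball estimate. The closest one we know is due to Nie (2021), who bounds the least singular value of a jointly Gaussian matrix given a bound on its norm. Our estimate is for centered symmetric maps with values in a Hilbert space, is linear in $t$, and needs no norm bound. Its proof uses a Gaussian rotation as in Kane (2011) and a rank inequality as in Alon (2009). The proof of Theorem 3 follows the method of Fukumizu et al. (2007).

## 3. Examples

**Example 1 (a perturbation is necessary).** Let $\kappa_{\mathcal Y}$ be bounded, let $L_Y$ be infinite-dimensional, and let $X\sim N(0,\boldsymbol I_p)$ with $p\ge2$. Fix any $L\ge1$. Take orthonormal eigenfunctions $\chi_1,\dots,\chi_{L+1}$ of $K$, with eigenvalues $k_1\ge\dots\ge k_{L+1}>0$. They are bounded. Choose bounded smooth orthonormal $\phi_h\in L_X$ that depend only on $x_1$ for $h\le L$, and only on $x_2$ for $h=L+1$.

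For small $\theta_1>\dots>\theta_{L+1}>0$, the function $1+\sum_h\theta_h\phi_h(x)\chi_h(y)$ is a joint density with respect to $P_X\otimes P_Y$. For every $\epsilon\ge0$, the unperturbed canonical functions are $\phi_1,\dots,\phi_{L+1}$ in this order, with squared correlations $\theta_h^2k_h/(k_h+\epsilon)$. So the first $L$ of them miss $x_2$, although $d=2$. By Proposition 1 and Theorem 1, the first perturbed function recovers both coordinates.

**Example 2 (flat directions can obstruct).** Let $X$ be uniform on $(-1,1)^p$, and let $Y$ take the value $(j,\pm)$ with probability $(1\pm X_j)/(2d)$ for $j=1,\dots,d$. Then $V=\mathrm{Span}\{x_1,\dots,x_d\}$, so $a=d$ and $r_l=\min(l,d)$. The inequality in Theorem 1(b) is an equality, and fewer than $d$ conditional expectations never suffice.

**Example 3 (the shape of the support matters).** Let $X$ be uniform on $(0,1)\times\big((0,1)\cup(2,3)\big)$. Let $Y$ be Bernoulli with parameter $1/3$ on the lower square and $2/3$ on the upper square. Use a centered Matérn kernel of order $5/2$ restricted to these squares. Its RKHS contains the centered indicator of each square, and the assumptions listed by Tao and Feng (2017) hold. The only canonical function with nonzero correlation has zero gradient, yet $Y$ is not independent of $X$ given $X_1$.

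## 4. Conclusion

After a random rank-one perturbation of the response kernel, one canonical function determines the central subspace whenever the conditional law has no flat direction. When it has one, the method uses the fewest functions that any choice of response transformations could.

Two questions remain. Theorem 3 gives consistency without a rate, so the finite-sample choice of $\tau$ is unresolved. Predictors without a density are also outside the present analysis.

## Appendix A. Assumptions

**(A)** The kernel $\kappa_{\mathcal Y}$ is measurable and characteristic, $\mathcal H_{\mathcal Y}$ is separable, and $\mathbb E[\kappa_{\mathcal Y}(Y,Y)]<\infty$.

**(B)** $X$ has a density $\nu$ that vanishes outside an open convex set $\Omega\subset\mathbb R^p$, and $1/\nu$ is locally integrable on $\Omega$. The latter holds, for instance, if $\nu$ is continuous and positive on $\Omega$.

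**(C)** (Theorem 3 only.) The kernel $\kappa_{\mathcal X}$ is bounded, measurable and characteristic, and $\mathcal H_{\mathcal X}$ is separable.

## Appendix B. Proof of Theorem 1

By (B), $P_X$ is equivalent to Lebesgue measure on $\Omega$. The Cauchy–Schwarz inequality gives $L^2(P_X)\subset L^1_{\rm loc}(\Omega)$ and
$$|b_\psi(f)|\le\|f\|\Big(\int|\nabla\psi|^2/\nu\Big)^{1/2}.$$
Each $b_\psi$ is therefore continuous. Since linear independence is an open condition, $\dim\mathcal G(\phi_1,\dots,\phi_l)$ is lower semicontinuous in $(\phi_1,\dots,\phi_l)$. In particular, $r_l$ is also its maximum over $V^l$.

The first lemma is a standard characterization, stated here for weak gradients.

**Lemma 1.** *For $f\in L^2(P_X)$, we have $\mathcal G(f)\subset\mathrm{Span}(\boldsymbol B)$ if and only if $f(X)$ is almost surely a function of $\boldsymbol B^\top X$. Consequently, $Y\perp\!\!\!\perp X\mid\boldsymbol B^\top X$ if and only if $\mathcal S\subset\mathrm{Span}(\boldsymbol B)$.*

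*Proof.* Use orthogonal coordinates $x=(z,w)$ with $z\in\mathrm{Span}(\boldsymbol B)$. If $f$ depends only on $z$, then $\nabla_wf=0$ by Fubini's theorem.

Conversely, let $\nabla_wf=0$. Mollification shows that on each open box with closure in $\Omega$, $f$ agrees almost everywhere with a function of $z$. Countably many such boxes cover $\Omega$. Hence, for almost every $z$, the function $f(z,\cdot)$ is locally constant up to null sets on the section $\{w:(z,w)\in\Omega\}$. This section is convex, so $f(z,\cdot)$ is almost everywhere constant on it.

Finally, conditional independence means that every $\mathbb P(Y\in D\mid X)$ is a function of $\boldsymbol B^\top X$. After centering, these functions span a dense subspace of $V$. □

**Lemma 2.** *We have $r_l\ge\min\{d,\max(1,d-a)+l-1\}$.*

*Proof.* For $f\in V$ put $\mathcal N(f)=\{v\in\mathcal S:\partial_vf=0\}$, a space of dimension $d-\dim\mathcal G(f)$. Choose $f$ with $\dim\mathcal G(f)=r_1$. We claim that $\mathcal N(f)$ is flat.

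Fix $\phi\in V$. By semicontinuity and maximality, $\dim\mathcal N(f+\delta\phi)=d-r_1$ for all small $\delta$. Choose nonzero $\delta_k\to0$ along which orthonormal bases of these spaces converge. The limiting space has dimension $d-r_1$ and is contained in $\mathcal N(f)$, so it equals $\mathcal N(f)$.

Given $v,w\in\mathcal N(f)$, we can thus choose $w_k\in\mathcal N(f+\delta_k\phi)$ with $w_k\to w$. Distributional derivatives commute, so
$$0=\partial_v\partial_{w_k}(f+\delta_k\phi)=\partial_{w_k}\partial_vf+\delta_k\,\partial_v\partial_{w_k}\phi=\delta_k\,\partial_v\partial_{w_k}\phi.$$
Dividing by $\delta_k$ and passing to the limit gives $\partial_v\partial_w\phi=0$. This proves the claim, and hence $d-r_1\le a$.

If a gradient space is a proper subspace of $\mathcal S=\mathcal G(V)$, adjoining a suitable element of $V$ enlarges it. Hence $r_1\ge1$ and $r_{l+1}\ge\min(d,r_l+1)$. □

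We next write (1) as an eigenvalue problem. Let $J:\mathcal H_{\mathcal Y}\to L_Y$ be the map $g\mapsto g-\mathbb Eg(Y)$, so that $K=JJ^*$. The operator $K$ is injective. Otherwise $J^*\phi=0$ for some nonzero $\phi\in L_Y$, and the normalized measures $\phi^+dP_Y$ and $\phi^-dP_Y$ would be distinct with the same kernel embedding.

For the kernel $\kappa_{\mathcal Y}$, the square of the inner maximum in (1) is
$$\langle T^*f,J(J^*J+\epsilon)^{-1}J^*T^*f\rangle=\langle f,Af\rangle,\qquad A=TK(K+\epsilon)^{-1}T^*.$$
The operator $A$ is positive and trace class, and $\ker A=\ker T^*=V^\perp$. Thus $(f_h^0)$ is an orthonormal basis of $V$, and $A=\sum_h\rho_h^2f_h^0\otimes f_h^0$.

Write $s=s_h$, and let $\xi$ be the centered version of $\xi_h$. It is a Gaussian element of $L_Y$ with covariance $K$. Passing to $\kappa_h$ replaces $K$ by $K+s^{-1}\xi\otimes\xi$. Since $K(K+\epsilon)^{-1}=I-\epsilon(K+\epsilon)^{-1}$, the Sherman–Morrison formula shows that $A$ is replaced by
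$$A'=A+\frac{u\otimes u}{s+q},\qquad u=\sqrt\epsilon\,T(K+\epsilon)^{-1}\xi,\qquad q=\langle\xi,(K+\epsilon)^{-1}\xi\rangle.$$
We have $0\preceq A'\preceq I$, because $\|T\|\le1$. The vector $u$ is centered Gaussian in $V$, and
$$\mathrm{Cov}(u)=\epsilon\,TK(K+\epsilon)^{-2}T^*\succeq cA. \tag{3}$$

**Lemma 3.** *Condition on the first $h-1$ perturbations, and suppose $f_1,\dots,f_{h-1}\in V$. Let $U$ be their orthogonal complement in $V$, and assume $U\ne\{0\}$. Let $Q$ be the projection onto $U$, and put*
$$A_U=QAQ|_U,\qquad\lambda_U=\|A_U\|,\qquad F_\lambda=(\lambda-A_U)^{-1}Qu\quad(\lambda>\lambda_U).$$
*Then almost surely $f_h$ exists, lies in $U$, and is unique up to sign. For every Borel set $E\subset U$ invariant under multiplication by nonzero scalars,*
$$\mathbb P(f_h\in E)=\tau\int_{\lambda_U}^1\mathbb E\Big[\|F_\lambda\|^2\,\mathbf 1\{F_\lambda\in E\}\,\mathbf 1\{1\le\tau(\langle u,F_\lambda\rangle-q)\le2\}\Big]d\lambda. \tag{4}$$

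*Proof.* Since $A'$ vanishes on $V^\perp$, the maximizers in (1) are the leading unit eigenvectors of the compact operator $A_U+Qu\otimes Qu/(s+q)$ on $U$.

Let $e$ be a leading unit eigenvector of $A_U$. By (3), $\langle e,u\rangle\ne0$ almost surely, so the top eigenvalue $\lambda$ of the perturbed operator lies in $(\lambda_U,1]$. The eigenvalue equation then forces each corresponding eigenvector to be a multiple of $F_\lambda$, and gives
$$s=\langle u,F_\lambda\rangle-q.$$
For fixed $\xi$, the right side is smooth on $(\lambda_U,\infty)$, with derivative $-\|F_\lambda\|^2<0$. The variable $s$ is independent of $\xi$ and has density $\tau$ on $[1/\tau,2/\tau]$. Changing variables from $s$ to $\lambda$ and averaging over $\xi$ proves (4). □

*Proof of Theorem 1.* By induction and Lemma 3, the $f_h$ are well defined and lie in $V$, with $f_h=0$ when $U=\{0\}$. Their gradient spaces therefore lie in $\mathcal S$.

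Fix $l$. Call a tuple in $V$ *extendable* if it can be completed to an $l$-tuple in $V$ whose gradient space has dimension $r_l$. The empty tuple is extendable. We show that if $(f_1,\dots,f_{h-1})$ is extendable and $h\le l$, then so is $(f_1,\dots,f_h)$, almost surely. This is clear if $U=\{0\}$, so assume otherwise.

Let $E$ be the set of $\phi\in U$ for which $(f_1,\dots,f_{h-1},\phi)$ is not extendable. It is invariant under nonzero scalars, and it is closed by semicontinuity. Take a completion $(\phi_h,\dots,\phi_l)$ of $(f_1,\dots,f_{h-1})$. Replacing $\phi_h$ by $Q\phi_h$ does not change the linear span of the full tuple, so we may assume $\phi_h\in U$.

Choose $r_l$ independent vectors $b_\psi(\cdot)$ from the members of this tuple. Regard their Gram determinant as a function of the $h$-th member. It is a polynomial in finitely many continuous linear functionals on $U$. It vanishes on $E$ and is nonzero at $\phi_h$.

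For each fixed $\lambda>\lambda_U$, the Gaussian vector $F_\lambda$ has injective covariance on $U$, by (3). Any finite set of linearly independent functionals of $F_\lambda$ therefore has a joint density. The zero set of a nonzero polynomial is Lebesgue null, so $\mathbb P(F_\lambda\in E)=0$. By (4), $\mathbb P(f_h\in E)=0$.

Induction gives $\dim\mathcal G(f_1,\dots,f_l)=r_l$ almost surely. Intersecting over $l$ and applying Lemma 2 proves (b). Taking $a=0$ and $l=1$ and applying Lemma 1 proves (a). □

## Appendix C. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $v$ belong to a flat subspace, and put $f_D(x)=\mathbb P(Y\in D\mid X=x)$. Then $\partial_v^2f_D=0$. It suffices to show that $\partial_vf_D=0$ for every $D$, since this gives $v\in\mathcal S\cap\mathcal S^\perp=\{0\}$.

In case 1, every mollification of $f_D$ is bounded and affine on each full line parallel to $v$. It is therefore constant on these lines, and $\partial_vf_D=0$.

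In case 2, fix $t\in\mathbb R$. Mollification and convexity give
$$f_D(x+tv)+f_D(x-tv)=2f_D(x)$$
for almost every $x$ with $x\pm tv\in\Omega$. Let $D$ range over rectangles with rational corners. It follows that the conditional laws satisfy $P_x=\frac12(P_{x+tv}+P_{x-tv})$ for almost every such $x$. The hypothesis gives $P_{x+tv}=P_{x-tv}$. Thus the difference quotients of every $f_D$ along $v$ vanish, and $\partial_vf_D=0$.

Case 3 reduces to case 2. Suppose the law of $\mu_0+Z$ is the average of the laws of $\mu_1+Z$ and $\mu_2+Z$. The characteristic function of $Z$ is nonzero near the origin, so $2e^{i\omega^\top\mu_0}=e^{i\omega^\top\mu_1}+e^{i\omega^\top\mu_2}$ for small $\omega$. Taking moduli gives $\mu_1=\mu_2$. □

*Proof of Corollary 1.* By Lemma 2, semicontinuity and the density of bounded functions, there are a bounded $g$ and $d$ test functions $\psi$ such that the vectors $b_\psi(\mathbb E[g(Y)\mid X=\cdot\,])$ span $\mathcal S$. After an affine rescaling, $0\le g\le1$.

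Each coordinate of these vectors is a continuous linear functional of $g\in L^2(P_Y)$, so it has the form $\int g\chi\,dP_Y$. Lyapunov's convexity theorem, in the form of Dvoretzky et al. (1951), states that for a nonatomic probability measure, finitely many integrable $\chi$ and $0\le g\le1$, there is a set $D$ with $\int_D\chi\,dP_Y=\int g\chi\,dP_Y$ for each $\chi$. Hence $\mathcal G(f_D)=\mathcal S$, and Lemma 1 applies to the binary response. □

## Appendix D. Proof of Theorem 2

For a symmetric bilinear map $H$ from $\mathbb R^d\times\mathbb R^d$ to a separable Hilbert space, define
$$m(H)=\min_{|v|=1}\max_{|w|=1}\|H(v,w)\|.$$

**Lemma 4.** *Let $H$ be a centered Gaussian symmetric bilinear map with $\mathbb E\|H(v,v)\|^2\ge\beta^2>0$ for all unit $v$. Then $\mathbb P\{m(H)\le t\}\le171\,d\,t/\beta$ for all $t>0$.*

*Proof.* Let $H'$ be an independent copy of $H$, and set
$$H_\theta=H\cos\theta+H'\sin\theta,\qquad\dot H_\theta=-H\sin\theta+H'\cos\theta.$$
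For each $\theta$, these are independent copies of $H$. Let $v_\theta$ be a minimizer in $m(H_\theta)$, chosen as a measurable function of $H_\theta$. Define
$$\Theta=\{\theta\in[0,\pi/2]:m(H_\theta)\le t,\ \|\dot H_\theta(v_\theta,v_\theta)\|\ge\beta/2\}.$$
A centered Gaussian vector $Z$ in a Hilbert space satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Given $H_\theta$, the Paley–Zygmund inequality therefore shows that the second condition has probability at least $3/16$. So the Lebesgue measure of $\Theta$ satisfies
$$\mathbb E|\Theta|\ge\frac{3\pi}{32}\,\mathbb P\{m(H)\le t\}. \tag{5}$$

We now bound $|\Theta|$ deterministically. Put $\delta=4\pi t/\beta$, and take $\theta_1<\dots<\theta_N$ in $\Theta$ with consecutive gaps at least $\delta$. Write $v_i=v_{\theta_i}$. By symmetry, both $H_{\theta_i}(v_i,v_j)$ and $H_{\theta_j}(v_i,v_j)$ have norm at most $t$. The identity
$$H_{\theta_j}=\cos(\theta_j-\theta_i)H_{\theta_i}+\sin(\theta_j-\theta_i)\dot H_{\theta_i}$$
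then gives, for $i\ne j$,
$$\|\dot H_{\theta_i}(v_i,v_j)\|\le\frac{2t}{|\sin(\theta_j-\theta_i)|}\le\frac{\pi t}{\delta|i-j|}=\frac{\beta}{4|i-j|}.$$

Let $z_i=\dot H_{\theta_i}(v_i,v_i)$ and $G_{ij}=\langle z_i,\dot H_{\theta_i}(v_i,v_j)\rangle/\|z_i\|^2$. The $j$-th column of $\boldsymbol G$ is a fixed linear function of $v_j\in\mathbb R^d$, so $\boldsymbol G$ has rank at most $d$. Also $G_{ii}=1$ and $|G_{ij}|\le1/(2|i-j|)$. The trace is at most the sum of the singular values, so
$$N^2=(\mathrm{Tr}\,\boldsymbol G)^2\le d\,\|\boldsymbol G\|_F^2\le dN(1+\pi^2/12)\le2dN.$$
A maximal $\delta$-separated subset of $\Theta$ thus has at most $2d$ points. Hence $|\Theta|\le4d\delta=16\pi dt/\beta$. Together with (5), this gives the result with constant $512/3<171$. □

*Proof of Theorem 2.* The norm $\|\cdot\|_*$ is the norm of the dual of a separable Hilbert space. For unit $v,w\in\mathcal S$, the Cauchy–Schwarz inequality gives
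$$\|\partial_v\partial_wf\|_*\le\min\{\|f\|,\ \|\partial_vf\|_{L^2(P_X)}\}. \tag{6}$$
Thus the series defining $\gamma^2$ is continuous in $v$ and at most $\mathrm{Tr}\,A$. It vanishes exactly when $v$ spans a flat subspace. This proves the first assertion.

Write $m(f)$ for the value of $m$ at the map $(v,w)\mapsto\partial_v\partial_wf$ on $\mathcal S\times\mathcal S$. By (6), $m(f)\le\sigma(f)$, so it suffices to bound $\mathbb P\{m(f_1)\le t\}$.

*Step 1: bounding the integrand of (4).* Apply (4) with $U=V$ and $E=\{f:m(f)\le t\|f\|\}$. Put $\Delta=\lambda-\rho_1^2\in(0,1]$ and $u_1=\langle u,f_1^0\rangle$. Split the expectation according to the events $j\le\tau q<j+1$, for $j=0,1,\dots$, and let $b_j=(j+3)/\tau\ge1$.

On the $j$-th event, the last indicator in (4) forces $\langle u,F_\lambda\rangle\le b_j$. Expanding in the basis $(f_h^0)$ then gives $\|F_\lambda\|^2\le b_j/\Delta$ and $u_1^2\le b_j\Delta$. Hence the expectation in (4) is at most
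$$\sum_{j\ge0}\frac{b_j}{\Delta}\,e^{1/2-j}\ \mathbb E\Big[e^{\tau q}\,e^{-u_1^2/(2b_j\Delta)}\,\mathbf 1\big\{m(F_\lambda)\le t\sqrt{b_j/\Delta}\big\}\Big]. \tag{7}$$

*Step 2: two Gaussian changes of measure.* In an eigenbasis of $K$ we have $q=\sum_iw_i\eta_i^2$, where the $\eta_i$ are the standardized coordinates of $\xi$, $0<w_i<1$ and $\sum_iw_i=N_\epsilon$. The condition on $\tau$ gives
$$\mathbb Ee^{\tau q}=\prod_i(1-2\tau w_i)^{-1/2}\le e^{2\tau N_\epsilon}\le e^2.$$
Reweighting by $e^{\tau q}$ keeps the $\eta_i$ independent and centered Gaussian, and increases their variances. Under the new law, $u$ has covariance $\Sigma\succeq cA$, by (3).

Now reweight by $e^{-u_1^2/(2b_j\Delta)}$. The normalizing constant is
$$\Big(1+\frac{\langle f_1^0,\Sigma f_1^0\rangle}{b_j\Delta}\Big)^{-1/2}\le\sqrt{\frac{b_j\Delta}{c\rho_1^2}}.$$
This reweighting is the same as conditioning on $u_1+\zeta=0$, where $\zeta\sim N(0,b_j\Delta)$ is independent of $u$. So $u$ remains centered Gaussian. For $\phi=\sum_h\phi_hf_h^0$, its new variance satisfies
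$$\mathrm{Var}\langle\phi,u\rangle=\min_{\alpha\in\mathbb R}\big\{\langle\phi-\alpha f_1^0,\Sigma(\phi-\alpha f_1^0)\rangle+\alpha^2b_j\Delta\big\}\ge\frac{\phi_1^2}{(c\rho_1^2)^{-1}+(b_j\Delta)^{-1}}+c\sum_{h\ge2}\rho_h^2\phi_h^2.$$
Replace $\phi_h$ by $\phi_h/(\lambda-\rho_h^2)$. Since $0<\lambda-\rho_h^2\le1$ and $c\rho_1^2\le1\le b_j$,
$$\mathrm{Var}\langle\phi,F_\lambda\rangle\ge\frac{\phi_1^2}{\Delta^2/(c\rho_1^2)+\Delta/b_j}+c\sum_{h\ge2}\rho_h^2\phi_h^2\ge\frac c2\langle\phi,A\phi\rangle.$$
Under the twice reweighted law, therefore, $\mathbb E\|\partial_v^2F_\lambda\|_*^2\ge c\gamma^2/2$ for all unit $v\in\mathcal S$. By Lemma 4, the event in (7) has probability at most $\min(1,\alpha_j/\sqrt\Delta)$ under this law, where
$$\alpha_j=\frac{242\,d\,t\sqrt{b_j}}{\sqrt c\,\gamma}\ge\frac t\gamma.$$

*Step 3: integration.* For every $\alpha>0$,
$$\int_0^1\Delta^{-1/2}\min(1,\alpha\Delta^{-1/2})\,d\Delta\le2\alpha\big(1+\log_+(1/\alpha)\big).$$
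Combining this with (4), (7) and Step 2 yields
$$\mathbb P\{m(f_1)\le t\}\le\tau\sum_{j\ge0}e^{5/2-j}\,\frac{b_j^{3/2}}{\sqrt c\,\rho_1}\,2\alpha_j\Big(1+\log_+\frac\gamma t\Big).$$
This is the stated bound, with $C=484\,e^{5/2}\sum_{j\ge0}(j+3)^2e^{-j}$. □

## Appendix E. Proof of Theorem 3

Given the sample, the vector $\boldsymbol z$ of Algorithm 1 has the law of $(\xi_1(Y_i))_{i\le n}$. It therefore suffices to prove convergence conditionally on almost every $(\xi_1,s_1)$.

Let $J_1:\mathcal H_1\to L_Y$ and $J_X:\mathcal H_{\mathcal X}\to L_X$ be the centering maps. Both are compact, and $K_X=J_XJ_X^*$ is injective by (C). The covariance operators are
$$C_{XX}=J_X^*J_X,\qquad C_{XY}=J_X^*TJ_1,\qquad C_{YY}=J_1^*J_1.$$
Since $\kappa_{\mathcal X}$ is bounded and $\mathbb E\kappa_1(Y,Y)<\infty$, Chebyshev's inequality in the Hilbert–Schmidt norm shows that $\widehat C_{XX}-C_{XX}$ and $\widehat C_{XY}-C_{XY}$ are $O_P(n^{-1/2})$. The law of large numbers gives $\widehat C_{YY}\to C_{YY}$.

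Put $R_n=(C_{XX}+\epsilon_n)^{-1}C_{XY}$, and let $\widehat R_n$ be its empirical version. Then $\|R_n\|\le\|J_1\|/(2\sqrt{\epsilon_n})$, and
$$\widehat R_n-R_n=(\widehat C_{XX}+\epsilon_n)^{-1}\big[(\widehat C_{XY}-C_{XY})-(\widehat C_{XX}-C_{XX})R_n\big]=O_P(n^{-1/2}\epsilon_n^{-3/2})=o_P(1).$$
Moreover, $J_XR_n=K_X(K_X+\epsilon_n)^{-1}TJ_1\to TJ_1$ in operator norm, because $K_X$ is injective and $TJ_1$ is compact. It follows that
$$J_X\widehat R_n\to TJ_1,\qquad\widehat C_{YX}\widehat R_n=(TJ_1)^*J_X\widehat R_n+o_P(1)\to(TJ_1)^*TJ_1$$
in operator norm, in probability. Hence
$$\widehat D_n=(\widehat C_{YY}+\epsilon)^{-1/2}\widehat C_{YX}\widehat R_n(\widehat C_{YY}+\epsilon)^{-1/2}\to\Gamma^*\Gamma,\qquad\Gamma=TJ_1(C_{YY}+\epsilon)^{-1/2}.$$

We have $\Gamma\Gamma^*=A'$, whose top eigenvalue is simple, with eigenvector $f_1$, by Lemma 3. So the leading eigenvalue $\hat\lambda$ and unit eigenvector $\hat\phi$ of $\widehat D_n$ converge, up to sign, to those of $\Gamma^*\Gamma$. The solution of (2) is
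$$\hat f=\hat\lambda^{-1/2}\widehat R_n(\widehat C_{YY}+\epsilon)^{-1/2}\hat\phi.$$
Therefore $\min_\pm\|J_X\hat f\pm f_1\|\to0$ in probability.

The map $\boldsymbol M$ is even and unaffected by additive constants. It is continuous on $L^2(P_X)$ by dominated convergence. Thus $\boldsymbol M(\hat f)\to\boldsymbol M(f_1)$ in probability.

If $v^\top b_{\psi_k}(f_1)=0$ for all $k$, then the mollifications of $\partial_vf_1$ at rational scales vanish at rational points, and hence identically. So $\partial_vf_1=0$. The range of $\boldsymbol M(f_1)$ is therefore $\mathcal G(f_1)$, which equals $\mathcal S$ by Theorem 1. This matrix has exactly $d$ positive eigenvalues, so the projection onto the $d$ leading eigenvectors converges as claimed. □
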